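# The Limits of Iterative Pre-Conditioning: Optimal Rates of Globally Convergent Polynomial Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative pre-conditioning solves a distributed least-squares problem by updating a pre-conditioner matrix along with the estimate. It uses only sums and products, has constant parameters, and converges from every initial state. Because it is non-linear and multiplies whole matrices, the known lower bounds for gradient methods do not apply to it. We ask how far any method of this kind can reduce the effect of the condition number $\kappa$.

For the asymptotic rate, the gain is large. Among methods that store $p$ variables and tolerate small changes of their step-sizes, the optimal rate is $1-\Theta(\kappa^{-1/p})$, and nested iterative pre-conditioning attains it. For the time needed to converge from a distant initial state, there is no gain. If the update is affine in the Hessian, then the heavy-ball method is optimal, constant included, whatever the number of stored matrices and the degree of the update in them.

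## I. INTRODUCTION

A server and $m$ agents wish to solve
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \sum_{i=1}^m\tfrac12\|A^ix-b^i\|^2,\tag{1}$$
where agent $i$ holds $(A^i,b^i)$. Put $H=\sum_i(A^i)^TA^i$ and $c=\sum_i(A^i)^Tb^i$. We assume that the eigenvalues of $H$ lie in a known interval $\mathcal I=[\gamma,\lambda]$ with $0<\gamma<\lambda$. We write $\kappa=\lambda/\gamma$ and $x^*=H^{-1}c$.

As an alternative to momentum, Chakrabarti, Gupta and Chopra [1] introduced the iteration
$$\begin{aligned}K(t+1)&=K(t)-\alpha\big((H+\beta I)K(t)-I\big),\\ x(t+1)&=x(t)-\delta K(t)\big(Hx(t)-c\big).\end{aligned}\tag{2}$$
For suitable parameters it converges from every initial pair $(K,x)$, and its error bound eventually falls below that of gradient descent. With $\beta=0$ and $\delta=1$ the estimate converges superlinearly [2]. This suggests two questions. Can iterations like (2) beat momentum? What is the best such iteration?

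### A. Convergence of Linear Methods

The heavy-ball method [3] has the rate
$$\rho_{HB}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
For linear stationary methods that keep $p$ iterates and inject $c$ with a scalar weight, Arjevani, Shalev-Shwartz and Shamir [4] proved the lower bound
$$\rho_p=\frac{\kappa^{1/p}-1}{\kappa^{1/p}+1}.$$
When $p\ge3$, ordinary gradient methods cannot attain it, since they need $\Omega(\sqrt\kappa\log(1/\epsilon))$ iterations [5]. In high dimension, bounds of this type hold for all randomized methods that access the matrix through matrix-vector products [6], [7].

### B. Non-Linear Methods

These results do not cover (2), and no argument that counts information can. One product $HK$ with $K$ invertible determines $H$. Non-linearity can also be very effective. The Schulz iteration $K\leftarrow K(2I-HK)$ converges quadratically, and needs only $O(\log\kappa)$ steps to reach constant accuracy from $K=I/\lambda$ [8]. However, it diverges from many other starting points.

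Any obstruction must therefore come from global convergence itself. The closest precedent we know is McMullen's theorem on root-finding [9], where convergence from almost every starting point forces a rational iteration in one variable to be rigid.

### C. Summary of Our Contributions

We study all stationary methods whose update is a polynomial in the data and the stored variables.

1. **The optimal asymptotic rate.** Nesting (2) attains the rate $\rho_p$ with $p$ stored variables. Conversely, every globally convergent method that tolerates small changes of its step-sizes reduces, on scalar problems, to a cascade of linear iterations. Its rate is at least $1-O(\kappa^{-1/p})$, and the error of its estimate is at least $e^{-O(t^p)}$. Both orders are optimal (Theorem 1).
2. **The optimal global complexity.** Suppose that the update is affine in $H$ and that the state converges from radius $R$ in $\Lambda\log R$ iterations. Then $\Lambda\ge1/\log(1/\rho_{HB})$, which is the heavy-ball value (Theorem 2). This is our main result. It assumes nothing about the step-sizes, the number of variables, the size of the coefficients, or the degree in the state.

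Chains of shifted matrices are a known device in matrix inversion [10], and weighted leading terms are a known device for computing degree growth [11]. Theorem 2 uses an inequality of Xie [12]. Matsuzawa and Xie [13] apply that inequality to arithmetic heights, and we apply it to spherical averages.

## II. PROPOSED ALGORITHM AND ITS OPTIMALITY

A *polynomial method* stores $p$ *registers* $Z=(Z_1,\dots,Z_p)$. Each is a scalar, a vector or a matrix, and one of them is the estimate $x$. The update is
$$Z_i(t+1)=Z_i(t)+\theta_iV_i\big(H,c,Z(t)\big),\qquad i=1,\dots,p.\tag{3}$$
The $\theta_i$ are real step-sizes. Each $V_i$ is a formula built from real constants, sums, products, transposes and traces. The constants may depend on $\gamma$ and $\lambda$ in any way, but not on $t$, $n$, $H$ or $c$.

We use the following terms.

- $D$ is the largest total degree of the $V_i$, and $q\ge1$ is their largest degree in $H$. Heavy-ball, Schulz and (2) all have $q=1$.
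- The method *converges globally* if, for every problem, all trajectories tend to one state $Z^*$ whose estimate is $x^*$.
- It is *tunable* if it converges globally for all $\theta$ in a neighborhood of the given step-sizes.
- Its *rate* $\rho$ is the supremum of $\limsup_t\|Z(t)-Z^*\|^{1/t}$ over problems and initial states.
- Its *settling constant* $\Lambda\in[0,\infty]$ is the infimum of the $\Lambda'>0$ such that, for every problem,
$$\sup_{\|Z(0)\|\le e^{t/\Lambda'}}\|Z(t)-Z^*\|\longrightarrow0.$$

For example, if $\Lambda_0\log(R/\epsilon)+C$ iterations give accuracy $\epsilon$ from radius $R$, then $\Lambda\le\Lambda_0$. Here $C$ may depend on the problem.

The lower bounds use only the *scalar form* of the method, in which $n=1$, $H=h\in\mathcal I$ and $c=1$. It is a polynomial map
$$\Phi_h(z)_i=z_i+\theta_iv_i(h,z),\qquad z\in\mathbb R^p.$$
For a method without traces, the scalar form also describes the first entries of the registers when $H=\operatorname{diag}(h,H')$, $c=e_1$, the matrix registers are diagonal, and the vector registers are multiples of $e_1$. For such methods the bounds therefore hold in every dimension.

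The following method is (2) when $p=2$.

> **Algorithm 1 (nested iterative pre-conditioning).** Fix shifts $\beta_1,\dots,\beta_{p-1}\ge0$, and put $\beta_p=0$ and $K_0=I$. Initialize $K_1,\dots,K_{p-1},x$ arbitrarily. In each iteration:
>
> 1. The server broadcasts $K_1,\dots,K_{p-1}$ and $x$.
> 2. Agent $i$ returns its gradient and the products $(A^i)^TA^iK_j$.
> 3. The server sums the replies and updates simultaneously
> $$K_j\leftarrow K_j-\theta_jK_{j-1}\big((H+\beta_jI)K_j-I\big),\qquad 1\le j<p,$$
> $$x\leftarrow x-\theta_pK_{p-1}(Hx-c).$$

### A. Computational Complexity

An iteration takes one round of communication. An agent with $n_i$ rows performs $O(pn_in^2)$ operations, and the server performs $O(pn^3)$. We do not propose Algorithm 1 as a substitute for direct factorization. Its role is to show that the lower bounds are attained with $D\le3$ and $q=1$.

### B. Convergence Analysis

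All proofs are in the Appendix.

**Proposition 1.** *Each of the following holds for some shifts and step-sizes with which Algorithm 1 is tunable.*

*(a) The rate is at most $\rho_p$.*

*(b) From every initial state, $\|x(t)-x^*\|\le\exp\big(-\frac2\kappa\binom tp+O(t^{p-1})\big)$. From the zero state, the relative error is at most $\exp\big(-\frac2\kappa\binom tp\big)$.*

For $p=2$, part (a) uses $\beta=\sqrt{\gamma\lambda}$ in (2) and gives the heavy-ball rate.

We call the scalar form a *cascade* if its coordinates can be grouped into blocks $z^1,\dots,z^k$ such that
$$z^j\leftarrow M_j(h,z^1,\dots,z^{j-1})\,z^j+s_j(h,z^1,\dots,z^{j-1})\tag{4}$$
with polynomial $M_j$ and $s_j$. Each block then runs a linear iteration whose coefficients are computed by earlier blocks. This is the design of (2), and it turns out to be forced.

**Proposition 2.** *Suppose that all real orbits of $\Phi_h$ are bounded for every $(\theta,h)$ in a set of positive measure. Then the scalar form is a cascade. In particular, this holds for every tunable method.*

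**Theorem 1.** *Consider a tunable polynomial method with $p$ registers and degree $D$.*

*(a) Its rate satisfies $\rho\ge1-C(\kappa-1)^{-1/p}$, where $C$ depends only on $p$ and $D$.*

*(b) For every fixed initial state of its scalar form and every $t$, some $h\in\mathcal I$ gives*
$$\frac{|x(t)-x^*|}{|x^*|}\ \ge\ \rho_{HB}^{\,1+(1+2Dt)^p}.$$

Thus, for fixed $p$ and $D\ge3$, the best rate is $1-\Theta(\kappa^{-1/p})$ as $\kappa\to\infty$. For fixed $\kappa$, the best superlinear decay is $e^{-\Theta(t^p)}$. Iteration (2) is optimal in both senses among tunable methods with two registers, and no tunable method has the quadratic convergence of the Schulz iteration.

### C. Comparison with Momentum

The rate ignores the initial transient, and the settling constant measures it. We now drop tunability, so the method need not be a cascade. The first lemma is the main technical step. It shows that fast attraction of real points forces fast attraction of complex points. Here $|\cdot|$ is the maximum norm and $\Phi^t$ is the $t$-th iterate.

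**Lemma 1.** *Let $\Phi:\mathbb R^p\to\mathbb R^p$ be polynomial, and suppose that $\sup\{|\Phi^t(z)-z^*|:z\in\mathbb R^p,\ |z|\le e^{a_0t}\}\to0$. Then, for $0<a<a_0$,*
$$\sup\{|\Phi^t(z)-z^*|:z\in\mathbb C^p,\ |z|\le e^{at}\}\to0.\tag{5}$$

**Lemma 2.** *Under (5), $z^*$ is the only fixed point of $\Phi$ in $\mathbb C^p$, and the Jacobian $J$ at $z^*$ has spectral radius less than one. For each eigenvalue $\mu\ne0$ of $J$ there is a nonzero polynomial $\psi$ with*
$$\psi\circ\Phi=\mu\psi,\qquad|\mu|\le e^{-a\deg\psi}.$$

The third lemma carries convergence from real to complex values of $h$.

**Lemma 3.** *Let $\Omega\subset\mathbb C$ be a connected open set containing $\mathcal I$. Let $z^*(h)$ be a fixed point of $\Phi_h$, holomorphic on $\Omega$, at which the Jacobian has spectral radius less than one. Suppose that $z^*(h)$ attracts all of $\mathbb C^p$ when $h\in\mathcal I$. Then $\Phi_h^t(0)\to z^*(h)$ locally uniformly on $\Omega$.*

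> **Theorem 2.** *Every globally convergent polynomial method of degree $q$ in $H$ has settling constant*
> $$\Lambda\ \ge\ \frac1{q\log(1/\rho_{HB})}\ \ge\ \frac{\sqrt\kappa-1}{2q}.$$
> *The first inequality is an equality for the method that takes $q$ heavy-ball steps per iteration.*

A method may store $H$ in a register and square it repeatedly, or nest any number of pre-conditioners. Its rate can then be arbitrarily close to zero. By Theorem 2, its transient from distant states is still asymptotically at least as long as that of momentum.

The proof also shows that, when $\Lambda<\infty$, the eigenvalues of the Jacobian at the limit have no poles as functions of $h$. For $\beta>0$, iteration (2) has the eigenvalue $1-\delta h/(h+\beta)$. Its convergence time from radius $R$ is therefore not $O(\log R)$.

## III. EXAMPLE

The test problem of [1] has $\kappa=5.8\times10^7$. The table lists the asymptotic number of iterations per decimal digit guaranteed by Proposition 1(a). The values are computed from $\rho_p$ and are not experimental.

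| Registers $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Iterations per digit | $6.7\times10^7$ | $8.8\times10^3$ | $4.5\times10^2$ | $1.0\times10^2$ |

In contrast, Theorem 2 shows that each further factor of ten in the size of the initial state costs about $8.8\times10^3$ iterations or more. This holds asymptotically, in the worst case over problems, for every polynomial method with $q=1$.

## IV. SUMMARY

Iterative pre-conditioning turns $\kappa$ into $\kappa^{1/p}$ in the asymptotic rate, and no tunable polynomial method of bounded degree does better with $p$ registers. In the time needed to converge from distant states, no polynomial method improves on momentum.

The model excludes divisions, line searches and scheduled restarts. Some restriction is necessary, since one division solves the scalar problem. Theorems 1(a) and 2 concern the whole state, including the pre-conditioner. We have not proved Theorem 2 for the estimate alone, or Theorem 1 without tunability. For constant accuracy of the estimate from the zero state, our bounds leave a gap between $\kappa^{1/(2p)}$ and $\kappa^{1/p}$ iterations.

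## APPENDIX

### A. Proof of Proposition 1

(a) Define $\beta_1>\dots>\beta_p=0$ by $(\lambda+\beta_j)/(\gamma+\beta_j)=\kappa^{j/p}$. Put $K_0^*=I$ and $K_j^*=(H+\beta_jI)^{-1}$. The errors $E_j=K_j-K_j^*$ and $E_p=x-x^*$ satisfy
$$E_j(t+1)=\big(I-\theta_jK_{j-1}(t)(H+\beta_jI)\big)E_j(t).$$
The symmetric matrix $K_{j-1}^*(H+\beta_jI)$ has its spectrum in an interval $[l_j,u_j]$ with $u_j/l_j=\kappa^{1/p}$. Take $\theta_j=2/(l_j+u_j)$. By induction on $j$, the matrix multiplying $E_j(t)$ tends to a matrix of norm at most $\rho_p$, so $\limsup\|E_j(t)\|^{1/t}\le\rho_p$. The limiting norms remain below one under small changes of $\theta$.

(b) Take all $\beta_j=0$, $\theta_1=2/(\gamma+\lambda)$ and $\theta_j=1$ for $j\ge2$. Tunability follows as in (a). Put $R_0=I-\theta_1H$, $R_j=I-K_jH$ for $1\le j<p$, and $R_p=x-x^*$. Then
$$R_j(t+1)=R_{j-1}(t)R_j(t),\qquad\|R_0\|\le\frac{\kappa-1}{\kappa+1}\le e^{-2/\kappa}.$$
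Take logarithms of norms and sum, using $\sum_{s<t}\binom s{j-1}=\binom tj$. This gives the first claim. From the zero state, $R_p(t)=-R_0^{\binom tp}x^*$, which gives the second. ∎

### B. Proof of Proposition 2

We use the Remez inequality [14]. If $B\subset\mathbb R^N$ is a box, $E\subset B$ has positive measure and $P$ is a polynomial, then
$$\sup_B|P|\le\big(4N|B|/|E|\big)^{\deg P}\sup_E|P|.$$

We also need a degree bound for cascades. Regard the state at time $t$ as a polynomial in $(\theta,h,z(0))$. If $h$ and the earlier blocks have degree at most $e$, one step raises the degree of the next block by at most $2De$. By induction on $j$,
$$\deg z^j(t)\le(1+2Dt)^j.\tag{6}$$

Draw an arrow $j\to i$ when the polynomial $v_i$ involves $z_j$. Take the strongly connected components as blocks, in topological order. Suppose that some block is not affine in its own variables, and let $S$ be the first such block. Write $w$ for its variables, and $u$ for $h$ together with the earlier variables. For $i\in S$, write $v_i=\sum_{\alpha\in\mathcal A_i}c_{i\alpha}(u)w^\alpha$ with all $c_{i\alpha}\ne0$.

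*Weights.* Define
$$F(a)_i=\max\Big(a_i,\ \max_{\alpha\in\mathcal A_i}\langle\alpha,a\rangle\Big).$$
Brouwer's theorem on the simplex gives a nonzero $a\ge0$ and $\tau\ge1$ with $F(a)=\tau a$. Positivity propagates along arrows, so $a>0$. If $\tau=1$, then $a_i\ge a_j$ along every arrow, so $a$ is constant. This is impossible because some monomial has degree at least two. Hence $\tau>1$, and each polynomial
$$f_i(u,w)=\sum_{\langle\alpha,a\rangle=\tau a_i}c_{i\alpha}(u)w^\alpha$$
is nonzero.

Give $w_j(0)$ the weight $a_j$. By induction, $w_i(t)$ has weighted degree at most $\tau^ta_i$. Its part $W_i(t)$ of exactly that weighted degree obeys
$$W(0)=w(0),\qquad W_i(t+1)=\theta_if_i\big(u(t),W(t)\big).$$
Let $e_t=\max_i\deg w_i(t)/a_i$, using the total degree in $(\theta,u(0),w(0))$. Applying (6) to $u$ gives $e_{t+1}\le\tau e_t+O((t+1)^p)$. Thus $w_i(t)$ and $W_i(t)$ have total degree $O(\tau^t)$.

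*Bounded orbits make $W$ very small.* Fix $(\theta,h)$ in the given set, real initial values of the earlier variables, and $R>1$. Consider $w_i(t)$ as a polynomial in $\xi\in[-1,1]^S$, where $w_j(0)=R^{a_j}\xi_j$.

Every orbit is bounded. So there is a constant $B_R$ such that $\sup_t|w_i(t)|\le B_R$ on at least half of the cube. By the Remez inequality, the supremum on the cube is at most $B_RC^{\tau^t}$, with $C$ independent of $R$. After enlarging $C$, this also bounds the sum of the absolute values of the coefficients. The substitution multiplied the coefficients of $W_i(t)$ by $R^{a_i\tau^t}$. Since $R$ is arbitrary,
$$\tau^{-t}\log|W_i(t)|\to-\infty\tag{7}$$
for every $w(0)$.

Thus (7) holds on a set of $(\theta,u(0),w(0))$ of positive measure. By Egorov's theorem it holds uniformly on a bounded set of positive measure. The Remez inequality, now in all the variables, gives (7) at every real point.

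*A point where (7) fails.* Set the step-sizes of the earlier blocks to zero, so that $u(t)=u$. Choose $u,w$ with all $w_i\ne0$ and all $f_i(u,w)\ne0$. Put $\theta_i=w_i/f_i(u,w)$ for $i\in S$. Then $W(t)=w$ for all $t$, a contradiction. ∎

### C. Proof of Theorem 1

By Proposition 2, the scalar form is a cascade (4). Let its blocks have sizes $p_1,\dots,p_k$.

(a) We may assume $\rho<1$. Let $M_j^*(h)$ be $M_j$ evaluated at the limit. Starting the earlier blocks at their limits shows that $M_j^*(h)$ has spectral radius at most $\rho$. Hence $f_j=\det(I-M_j^*)$ satisfies
$$(1-\rho)^{p_j}\le|f_j|\le2^{p}\quad\text{on }\mathcal I.$$
By Cramer's rule and induction, the limits and the $f_j$ are rational functions of $h$. Their numerators and denominators have degree at most some $N=N(p,D)$.

Put $r_0=\lambda-\gamma$. Let $r_j$ be the smaller of $r_{j-1}$ and the distance from $\gamma$ to the nearest complex zero of $f_j$. By induction, the limits of the first $j$ blocks have no pole in $|h-\gamma|<r_j$, and neither does $f_{j+1}$.

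Write $f_j=P/Q$ in lowest terms with $Q(\gamma)=1$. Factoring $Q$ shows that $|Q|\le2^N$ on $[\gamma,\gamma+r_{j-1}]$, so $|P|\le2^{p+N}$ there. Rescale this interval to unit length. Equivalence of norms on polynomials of degree at most $N$ gives $|P'|\le C/r_{j-1}$ on the disc $|h-\gamma|\le r_{j-1}$, with $C=C(p,D)\ge1$.

If $r_j<r_{j-1}$, then $P$ has a zero at distance $r_j$ from $\gamma$, so $|P(\gamma)|\le Cr_j/r_{j-1}$. Therefore
$$(1-\rho)^{p_j}\le Cr_j/r_{j-1},$$
and this is trivially true when $r_j=r_{j-1}$. The limit of the estimate is $1/h$, which has a pole at zero, so $r_k\le\gamma$. Multiplying over $j$ gives $(1-\rho)^p\le C^p/(\kappa-1)$.

(b) The relative error is $|1-hx(t)|$. By (6), $1-hx(t)$ is a polynomial in $h$ of degree at most $d=1+(1+2Dt)^p$, and it equals one at $h=0$. By Chebyshev's extremal property, its maximum modulus on $\mathcal I$ is at least $\rho_{HB}^d$. ∎

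### D. Proof of Lemma 1

We use the following result.

**Xie's inequality [12].** *Let $f$ be a dominant rational self-map of an irreducible projective variety of dimension $e\ge1$, and let $L$ be an ample divisor. Let $L_N$ be the pull-back of $L$ by $f^N$, taken on a birational model where the maps involved are morphisms. Let $\Delta_j=\lim_N(L_N^j\cdot L^{e-j})^{1/N}$ be the dynamical degrees. Put $\nu_j=\Delta_j/\Delta_{j-1}$ and $\nu_{e+1}=0$, which form a non-increasing sequence. For $1\le l\le e$, $0<\eta<1$ and all large $N$, the divisor*
$$L_{2N}+(\nu_l\nu_{l+1})^NL-(\eta\nu_l)^NL_N$$
*is big.*

This is Siu's bigness criterion applied with the estimate $(L_{2N}^j\cdot L_N\cdot L^{e-j-1})\le(\Delta_j\Delta_{j+1})^Ne^{o(N)}$. See [16] for the underlying intersection inequalities.

*Step 1: reduction to degree growth.* Let $d_t=\max(1,\deg\Phi^t)$. By submultiplicativity, $d=\lim d_t^{1/t}$ exists and $d_t\ge d^t$. Let $\epsilon_t$ be the supremum in the hypothesis. Bernstein's lemma [15], applied in each variable, gives
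$$|\Phi^t(z)-z^*|\le\epsilon_t\exp\big(2p\,d_t|z|e^{-a_0t}\big)\qquad\text{for }z\in\mathbb C^p,\ |z|\le e^{a_0t}/2.$$
If $d=1$, this proves (5).

Suppose instead that $d>1$. Fix $\sigma$ with $\max(1,de^{-a_0})<\sigma<d$, and put $\ell(z)=\log\max(1,|z|)$. The same bound gives
$$\ell\circ\Phi^t=O(\sigma^t)\quad\text{on every bounded subset of }\mathbb C^p.\tag{8}$$
We will contradict (8).

*Step 2: a pointwise inequality.* The Zariski closures of $\Phi^t(\mathbb C^p)$ are irreducible and decreasing, and they stabilize once two consecutive ones agree. So they equal one variety $X$ for all $t\ge p$. The map $\Phi$ is dominant on $X$, and $e=\dim X\ge1$ because $d>1$.

Let $L$ be the hyperplane section at infinity of the projective closure of $X$. The number $d_{p+N}$ is the degree of the pull-back of $L_N$ by the dominant map $\Phi^p$. It therefore lies within constant factors of $(L_N\cdot L^{e-1})$. The upper bound is Siu's inequality. The lower bound holds because a fixed multiple of the hyperplane class dominates the pull-back of $L$. Hence $\nu_1=d$.

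Let $l$ be the last index with $\nu_l=d$, and put $\nu=\nu_{l+1}<d$. Choose $\eta<1$ with $\eta^2d>\sigma$ and $\nu/\eta^2<\eta d$. Put
$$S=\lceil(\eta^2d)^N\rceil,\qquad s=\lceil(\nu/\eta^2)^N\rceil.$$
Fix $N$ so large that Xie's inequality applies and
$$sS\ge(d\nu)^N,\qquad s+S\le(\eta d)^N,\qquad S>\sigma^N,\qquad sd_p<d_{p+N}.$$
Then $L_{2N}-(s+S)L_N+sSL$ is big, so some multiple $k\ge1$ of it has a nonzero section $g$. We view $g$ as a rational function on $X$.

Locally on the compact model, $\ell\circ\Phi^j$ differs by a bounded function from minus the log-modulus of an equation of $L_j$, for $j=0,N,2N$. Consequently, on a Zariski-open subset of $X$,
$$\ell\circ\Phi^{2N}-(s+S)\,\ell\circ\Phi^N+sS\,\ell\ \ge\ \tfrac1k\log|g|-C.\tag{9}$$
For $t\ge p$, the function $g_t=g\circ\Phi^t$ is a nonzero rational function on $\mathbb C^p$. It is locally bounded by (9), so it is a polynomial. By (8) and (9), $\log|g_t|\le O(\sigma^t)$ on bounded sets.

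*Step 3: $g_t$ is not too small.* Let $B$ be the Euclidean unit ball of $\mathbb C^p$, and put $\pi_t=-\log\sup_B|g_t|$. The set $\Phi^{p+1}(B)$ contains a nonempty open subset of $X$, and $\Phi^p(\mathbb C^p)$ is dense in $X$. So some ball $B'$ satisfies $\Phi^p(B')\subset\Phi^{p+1}(B)$. It follows that
$$\sup_{B'}|g_t|\le\sup_B|g_{t+1}|.$$

Apply Hadamard's three-circles theorem to three concentric balls: $B'$, a ball containing $B$, and a much larger ball. This gives
$$-\pi_t\le-(1-\omega)\pi_{t+1}+O(\sigma^t),$$
where $\omega>0$ can be made as small as we wish by enlarging the third ball. Taking $(1-\omega)^{-1}<\sigma$ yields $\pi_t\le O(\sigma^t)$.

On the ball of radius two, the subharmonic function $\log|g_t|$ is at most $O(\sigma^t)$. At some point of $\overline B$ it is at least $-O(\sigma^t)$. By the Poisson inequality, its mean on the sphere of radius two is at least $-O(\sigma^t)$. Spherical means increase with the radius, so the same bound holds on all spheres of radius $R\ge2$, uniformly in $R$.

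*Step 4: growth.* Let $T_j\ge0$ be the mean of $\ell\circ\Phi^{p+jN}$ on the sphere of radius $R$, and put $y_j=T_{j+1}-sT_j$. Compose (9) with $\Phi^{p+jN}$ and average. By Step 3,
$$y_{j+1}\ge Sy_j-C\sigma^{jN},$$
with $C$ independent of $R$. Also,
$$y_0=(d_{p+N}-sd_p)\log R+O(1)\to\infty\quad\text{as }R\to\infty.$$
Since $S>\sigma^N$, we may fix $R$ with $y_0\ge1+C\sum_{i\ge0}\sigma^{iN}S^{-i-1}$. Then $T_{j+1}\ge y_j\ge S^j$ for all $j$, which contradicts (8). ∎

### E. Proof of Lemma 2

All complex orbits tend to $z^*$, so it is the only fixed point. Cauchy's estimate and (5) give $J^t\to0$. In a suitable norm, $\Phi$ therefore maps a small ball $U$ around $z^*$ into a compact subset of $U$.

By Montel's theorem, the operator $\psi\mapsto\psi\circ\Phi$ is compact on the bounded holomorphic functions on $U$. If $Jw=\mu w$ with $w\neq0$, then the functional $\psi\mapsto\psi'(z^*)w$ is an eigenvector of the adjoint operator with eigenvalue $\mu$. As $\mu\ne0$, compactness gives a nonzero $\psi$ with $\psi\circ\Phi=\mu\psi$.

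The classical Koenigs formula $\psi=\mu^{-t}\psi\circ\Phi^t$ extends $\psi$ to an entire function. By (5), $|\psi(z)|\le C|\mu|^{-t}$ for $|z|\le e^{at}$ and all large $t$. By Liouville's theorem, $\psi$ is a polynomial of deg$\,\psi\le\log(1/|\mu|)/a$. ∎

### F. Proof of Lemma 3

Write
$$F_t(h,\zeta)=\Phi_h^t\big((1-\zeta)z^*(h)\big)-z^*(h)=\sum_{j\ge1}F_{t,j}(h)\zeta^j.$$
Given a compact set $Y\subset\Omega$, choose a smoothly bounded domain $\Omega'$ that contains $Y\cup\mathcal I$ and has compact closure in $\Omega$.

By local stability and compactness, there is $r\in(0,1)$ such that $F_t\to0$ uniformly on $\overline{\Omega'}\times\{|\zeta|\le r\}$. For every $R>1$, global attraction and compactness also give $F_t\to0$ uniformly on $\mathcal I\times\{|\zeta|\le R\}$. Cauchy's estimates yield
$$|F_{t,j}|\le\epsilon_tr^{-j}\ \text{ on }\overline{\Omega'},\qquad|F_{t,j}|\le\epsilon_tR^{-j}\ \text{ on }\mathcal I,$$
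with $\epsilon_t\to0$.

By the two-constants theorem [15], $|F_{t,j}|\le\epsilon_t(rR^\omega)^{-j}$ on $Y$. Here $\omega>0$ is the minimum over $Y$ of the harmonic measure of $\mathcal I$ in $\Omega'\setminus\mathcal I$, and it does not depend on $R$. Choose $R$ with $rR^\omega\ge2$. Summing over $j$ gives $|F_t(h,1)|\le\epsilon_t$ on $Y$. ∎

### G. Proof of Theorem 2

Let $G$ be the Green function of $\mathbb C\setminus\mathcal I$ with pole at infinity, extended by zero on $\mathcal I$. Its level curves are ellipses, and $G(0)=\log(1/\rho_{HB})$.

Suppose that $\Lambda<1/(qG(0))$, and choose $a$ with $qG(0)<a<1/\Lambda$. By Lemma 1, property (5) holds for every $\Phi_h$ with $h\in\mathcal I$. So Lemma 2 applies to all these maps.

*The limit is rational in $h$.* By Lemma 2 and the implicit function theorem, $z^*(h)$ is analytic near $\mathcal I$. Its graph lies on a one-dimensional irreducible component of $\{(h,z):\Phi_h(z)=z\}$. This curve has exactly one point above each $h\in\mathcal I$, so its projection to the $h$-line has degree one. Hence $z^*(h)$ and the Jacobian $J(h)$ at $z^*(h)$ are rational. The estimate coordinate of $z^*(h)$ is $1/h$.

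*Eigenvalues on the interval.* Let $\chi(h,X)\ne X$ be a monic irreducible factor of $\det(XI-J(h))$ over $\mathbb C(h)$. Let $\mu$ be a root of $\chi$ in the algebraic closure $\mathbb F$ of $\mathbb C(h)$. Let $M$ be the least degree of a nonzero $\psi\in\mathbb F[z]$ with $\psi\circ\Phi_h=\mu\psi$, and put $M=\infty$ if there is none.

For each $k<M$, this equation is a linear system of full column rank on the polynomials of degree at most $k$. One of its maximal minors is therefore a polynomial in $(h,X)$ coprime to $\chi$. Taking the resultant shows that, for all but finitely many $h$, no root of $\chi(h,\cdot)$ has an eigenfunction of degree at most $k$. For all but finitely many $h$, these roots are also nonzero eigenvalues of $J(h)$.

As $\mathcal I$ is uncountable, Lemma 2 forces $M<\infty$. It also gives $\mu\ne1$, so $M\ge1$. Let $r_\chi(h)$ be the largest modulus of a root of $\chi(h,\cdot)$. By Lemma 2 again,
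$$\log r_\chi(h)\le-aM\tag{10}$$
for all but finitely many $h\in\mathcal I$.

*Eigenvalues in the plane.* On the polynomials of degree at most $M$, let $P(h)$ be the matrix of the map that composes with $\Phi_h$ and then discards terms of degree above $M$. Its entries are polynomials in $h$ of degree at most $qM$, and $\mu$ is one of its eigenvalues.

Thus $\chi$ divides the characteristic polynomial of $P(h)$. By Gauss's lemma, the coefficients of $\chi$ are polynomials in $h$. In particular, $r_\chi$ is continuous and (10) holds on all of $\mathcal I$. Moreover, $r_\chi(h)\le\|P(h)\|=O(|h|^{qM})$ at infinity.

The function $r_\chi$ is the spectral radius of a holomorphic companion matrix, so $\log r_\chi$ is subharmonic [15]. The maximum principle applied to $\log r_\chi-qMG$ gives
$$\log r_\chi(h)\le M\big(qG(h)-a\big),\qquad h\in\mathbb C.\tag{11}$$
The sign of the right side does not depend on $M$. This is why the number of registers and the degree in the state play no role.

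*Contradiction.* Let $\Omega$ be the filled ellipse $\{qG<a\}$ with the poles of $z^*$ removed. It is connected, and it contains $\mathcal I$ and a small circle around zero. Applying (11) to every factor $\chi$ shows that $J(h)$ has spectral radius less than one on $\Omega$.

By Lemma 3, the estimate coordinate of $\Phi_h^t(0)$ converges to $1/h$ uniformly on the small circle. This coordinate is a polynomial in $h$, so its integral around the circle is zero. The integral of $1/h$ is $2\pi i$. This contradiction proves the first inequality. The second follows from $\log(1/\rho_{HB})\le2/(\sqrt\kappa-1)$.

Finally, $q$ optimally tuned heavy-ball steps form a polynomial method of degree $q$ in $H$. It satisfies
$$\|Z(t)-Z^*\|\le C(1+t)\rho_{HB}^{qt}\|Z(0)-Z^*\|,$$
so its settling constant is at most $1/(q\log(1/\rho_{HB}))$. ∎
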